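# Bayesian Regret for Mixed Policy Scopes under Canonical Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A physician who learns to combine treatments must choose both which variables to treat and which to measure. For such mixed policy scopes, Zhang and Bareinboim bound the Bayesian regret of causal Thompson sampling by $\tilde O(\sqrt T)$. They run the algorithm with Dirichlet priors over canonical causal models. We determine how far their bound can be improved for these priors.

Fix a finite causal diagram and a mixed scope in which some action can affect the reward. Take a canonical prior with symmetric Dirichlet parameter $\alpha\in(0,1]$. The optimal Bayesian regret is then $\tilde\Theta(T^{(1-\alpha)/2})$. Exact Thompson sampling attains this rate if it breaks ties uniformly at random. If it breaks ties by any fixed order, its regret is $\tilde\Theta(T^{1/(2+\alpha)})$. Under the flat prior this is $T^{1/3}$, although polylogarithmic regret is achievable.

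For the flat prior we also find the exact optimal rate, $\Theta(\log^{\kappa+1}T)$, where $\kappa$ counts exogenous variables selected by a graphical criterion. This holds for any collection of scopes without contexts, given large enough domains. It also holds for a single scope whose actions share one context, given at least three values for each variable other than the actions, contexts and reward. All constants depend on the instance and the prior.

## 1 Introduction

Many diseases are managed with several treatments at once. Candidate regimens differ in the treatments they use and in the tests on which those treatments depend. A *mixed policy scope* [2] lists these options, and a causal diagram describes how evidence about one regimen bears on the others.

Zhang and Bareinboim [1] study how to learn the best regimen online. Their algorithm CAUSAL-TS\* samples a structural causal model (SCM) from the posterior and follows a policy that is optimal for the sample. For every prior, they bound its Bayesian regret by $O(\sqrt{T\log T})$, with an explicit constant depending on the diagram and scopes [1, Thm. 3]. To make sampling feasible, they give each exogenous variable finitely many states [1, Thm. 2]. They then place Dirichlet priors on the exogenous probabilities and a uniform prior on the structural functions.

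For ordinary bandits with regular priors, the optimal Bayesian regret has order $\log^2T$ [4, 5]. Canonical priors are irregular in two ways. They give positive probability to exact ties between policies. They also allow the difference between two policies to be a product of many exogenous probabilities. We show that both features change the rate.

Our contributions, for a fixed instance in which some action can affect the reward, are as follows.

1. We find the optimal power of $T$ for every Dirichlet parameter $\alpha\in(0,1]$ (Thm. 1).
2. We show that breaking ties by a fixed order makes CAUSAL-TS\* polynomially suboptimal on every such instance, even though its prior is correct (Thm. 2).
3. For $\alpha=1$, we read the exact power of $\log T$ from the diagram. This covers scopes without contexts and single scopes with a shared context, under conditions on the domain sizes (Thms. 4 and 5).

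Appendix A contains the proofs, and Appendix B discusses related work.

### 1.1 Preliminaries

A causal diagram $\mathcal G$ is a directed acyclic graph over endogenous variables $\mathbf V$ and parentless exogenous variables $\mathbf U$. Each $V\in\mathbf V$ has endogenous parents $PA_V$, a nonempty set $U_V$ of exogenous parents, and a finite domain $\Omega_V\supseteq\{0,1\}$. An SCM $M$ draws the exogenous variables independently and sets $V\leftarrow f_V(PA_V,U_V)$. The reward $Y\in\mathbf V$ has $\Omega_Y\subseteq[0,1]$.

A *scope* $\mathcal S$ specifies a set of endogenous actions and a set of endogenous context variables for each action. The reward is never an action or a context. The graph $\mathcal G_{\mathcal S}$ replaces the parents of each action by its contexts, and must be acyclic. A policy in $\mathcal S$ sets each action as a function of its contexts.

A *mixed scope* $\mathbb S$ is a set of scopes, and $\Pi$ is the finite set of their deterministic policies. Stochastic policies are mixtures of these and add nothing for a randomized agent. We call $(\mathcal G,\mathbb S)$ *nontrivial* if some action of some scope is an ancestor of $Y$ in $\mathcal G$. Otherwise all policies have the same value.

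Let $\mathbf A(\mathcal S)$ consist of $Y$ and its endogenous non-action ancestors in $\mathcal G_{\mathcal S}$. Let $\mathbf U(\mathcal S)$ be the set of exogenous ancestors of $Y$ in $\mathcal G_{\mathcal S}$, and put

$$k=\max_{\mathcal S\in\mathbb S}|\mathbf U(\mathcal S)|.$$

In episode $t$ the agent picks $\pi_t\in\Pi$ and observes a fresh sample of $\mathbf V$ under $do(\pi_t)$. Write $\mu_M(\pi)=\mathbb E_M[Y\mid do(\pi)]$. The Bayesian regret under a prior $\rho$ is

$$R(T,\rho)=\mathbb E\sum_{t=1}^T\Big(\max_{\pi\in\Pi}\mu_M(\pi)-\mu_M(\pi_t)\Big),\qquad M\sim\rho .$$

Let $R^*(T,\rho)$ be its infimum over all algorithms, which may know $\rho$ and $T$.

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend on $\mathcal G$, $\mathbb S$, the domains and the prior. Statements involving $T$ hold for all sufficiently large $T$.

## 2 Thompson Sampling with Canonical Priors

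**Definition 1 (Canonical prior).** Give each $U\in\mathbf U$ a domain $\{1,\dots,d_U\}$ with $d_U\ge2$, where $d_{U_0}\ge4$ for some $U_0\in U_Y$. For $\alpha\in(0,1]$, the prior $\rho_\alpha$ independently draws

- the law $\theta_U$ of each $U$ from $\mathrm{Dir}(\alpha,\dots,\alpha)$, and
- the structural functions $f=(f_V)_V$ uniformly from the finite set of all choices.

In a nontrivial instance, the cardinalities of [1, Thm. 2] satisfy these conditions for all exogenous variables that they cover. We call $\rho_1$ the *flat prior*.

In episode $t$, CAUSAL-TS\* draws $M_t$ from the posterior and plays a maximizer of $\mu_{M_t}$. We assume that it samples exactly, and we compare two ways of choosing the maximizer:

- The *uniform rule* picks a maximizer uniformly at random. Its regret is $R_{\rm unif}$.
- The *ordered rule* picks the first maximizer in a fixed order on $\Pi$. Its regret is $R_{\rm ord}$.

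**Theorem 1.** For every nontrivial $(\mathcal G,\mathbb S)$ and every $\alpha\in(0,1]$,

$$T^{(1-\alpha)/2}\ \lesssim\ R^*(T,\rho_\alpha)\ \le\ R_{\rm unif}(T,\rho_\alpha)\ \lesssim\ T^{(1-\alpha)/2}\log^{k+1}T .$$

Thus the exponent $1/2$ in [1, Thm. 3] can be lowered for each of these priors. On no nontrivial diagram can it be lowered for all of them at once.

**Theorem 2.** For every nontrivial $(\mathcal G,\mathbb S)$, every $\alpha\in(0,1]$ and every order on $\Pi$,

$$T^{1/(2+\alpha)}\log^{-k}T\ \lesssim\ R_{\rm ord}(T,\rho_\alpha)\ \lesssim\ T^{1/(2+\alpha)}\log^{k}T .$$

Since $1/(2+\alpha)>(1-\alpha)/2$, the ordered rule always loses a power of $T$. Under the flat prior it turns polylogarithmic regret into $\tilde\Theta(T^{1/3})$. This happens already in the diagram $X\to Y$ with binary $X$ and $Y$.

The intuition is Lindley's paradox [8]. Take $\alpha=1$, and suppose a competitor of the first policy has been tried $n$ times with no visible difference. The posterior then favors an exact tie by a factor of about $\sqrt n$, and the ordered rule awards every tie to the first policy. The competitor therefore gets only about $T^{2/3}$ trials, too few to detect an advantage below $T^{-1/3}$. Such advantages have prior probability about $T^{-1/3}$, and missing one costs about $T^{2/3}$.

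## 3 Optimal Rates under the Flat Prior

At $\alpha=1$, Thm. 1 leaves the power of $\log T$ open. Our lower bounds use models in which testing for a possible benefit exposes the agent to a very rare loss.

**Definition 2 (Trap).** Let $U_0\in\mathbf W\subseteq\mathbf U$, and write $r_U=\mathbb 1\{U=1\}$ for $U\in\mathbf W$. Take structural functions for all $V\neq Y$ that ignore $Y$. Take also a *label* in $\{\text{idle},\text{test},\text{alarm}\}$, computed from the parents of $Y$. Suppose that all these functions read exogenous variables only through the bits $r_U$. Each policy then makes the label a function of $r\in\{0,1\}^{\mathbf W}$. The construction is a *trap on $\mathbf W$* if:

- **(T1)** Some policy never gives alarm.
- **(T2)** Some policy $\pi^\circ$ gives test at $r=\mathbf 0$ and gives alarm at no $r\ne\mathbf 1$.
- **(T3)** Every policy that gives test at some $r$ gives alarm at some $r'$.

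**Theorem 3.** If $(\mathcal G,\mathbb S)$ has a trap on $\mathbf W$, then $R^*(T,\rho_1)\gtrsim\log^{|\mathbf W|+1}T$. Every nontrivial instance has a trap on $U_Y$, and hence satisfies

$$\log^{|U_Y|+1}T\ \lesssim\ R^*(T,\rho_1)\ \lesssim\ \log^{k+1}T .$$

We close the gap between these bounds for two families of scopes.

### 3.1 Scopes without Contexts

Here $\mathbb S$ is an arbitrary collection of intervention sets, possibly including the empty set.

**Definition 3 (Screening).** A scope $\mathcal S'$ *screens* $\mathcal S$ if $\mathbf A(\mathcal S')\subsetneq\mathbf A(\mathcal S)$ and no member of $\mathbf U(\mathcal S')$ is an ancestor, in $\mathcal G_{\mathcal S}$, of a variable in $\mathbf A(\mathcal S)\setminus\mathbf A(\mathcal S')$.

**Theorem 4.** Let $(\mathcal G,\mathbb S)$ be nontrivial, with all contexts empty. Let $\kappa$ be the maximum of $|\mathbf U(\mathcal S)|$ over scopes $\mathcal S\in\mathbb S$ that no member of $\mathbb S$ screens. If every endogenous variable other than $Y$ has at least $2^\kappa+2$ values, then

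$$R^*(T,\rho_1)\asymp\log^{\kappa+1}T .$$

The upper bound holds for all domain sizes. CAUSAL-TS\* attains it when run on the unscreened scopes with the uniform rule.

### 3.2 Scopes with a Shared Context

**Theorem 5.** Let $(\mathcal G,\{\mathcal S\})$ be nontrivial, and let all actions $\mathbf X$ of $\mathcal S$ have the same context set $\mathbf Z$, possibly empty. Let $\kappa$ be the number of exogenous variables d-connected to $Y$ given $\mathbf X\cup\mathbf Z$ in $\mathcal G_{\mathcal S}$. If every endogenous variable outside $\mathbf X\cup\mathbf Z\cup\{Y\}$ has at least three values, then

$$R^*(T,\rho_1)\asymp\log^{\kappa+1}T .$$

The upper bound holds for all domain sizes.

As an example, consider the chain $X\to V_1\to\dots\to V_n\to Y$, with one private exogenous parent per variable. Let $X$ be a binary action and let each $V_i$ have at least three values. This is a two-armed bandit, yet its optimal Bayesian regret is $\Theta(\log^{n+2}T)$. Every integer power of $\log T$ from $2$ upward therefore occurs.

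Now let $n\ge1$, take domains large enough for Thm. 4, and add the scope that intervenes on $V_n$. It screens the original scope, so the rate falls to $\Theta(\log^2T)$. If $V_n$ and $Y$ also share a new exogenous parent, screening fails and the rate is $\Theta(\log^{n+3}T)$.

## 4 Conclusions

For canonical priors with $\alpha\le1$, we have determined the power of $T$ in the optimal Bayesian regret on every nontrivial instance. We have done the same for CAUSAL-TS\* under two tie-breaking rules. These results concern long horizons: the constants involve the number of policies and the prior probabilities of particular structural functions, and they can be far from one. The exact power of $\log T$ remains open for general sequential contexts and for smaller domains.

## A Proofs

We use the following standard facts [10, Chs. 14–15]. Let $P,P'$ be the laws of the history when one algorithm runs in two SCMs. Then $\mathrm{KL}(P\|P')$ is the sum, over policies $\pi$, of the expected number of plays of $\pi$ under $P$ times the divergence of one observation under $\pi$. For every event $D$,

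$$P(D)+P'(D^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')},\qquad |P(D)-P'(D)|\le\sqrt{\mathrm{KL}(P\|P')/2}. \tag{1}$$

For Bernoulli laws, $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

### A.1 Upper Bounds for CAUSAL-TS\*

Let $\gamma(M)$ be the smallest positive value of $\max_{\pi'}\mu_M(\pi')-\mu_M(\pi)$ over $\pi\in\Pi$. Set $\gamma(M)=1$ if all policies tie. We first bound the prior probability that $\gamma$ is small.

Say that a function of $\theta=(\theta_U)_U$ has *order at most $m$* if it is a linear combination of products $\prod_{U\in\mathbf W}\theta_U(u_U)$ with $|\mathbf W|\le m$.

**Lemma 1.** Let $h$ have order at most $m\ge1$, and suppose it is not identically zero on the product of simplices. Then for all $\epsilon\in(0,1]$,

$$\rho_\alpha(|h|\le\epsilon)\le C\epsilon^\alpha\log^{m-1}(e/\epsilon),$$

where $C$ depends only on $h$ and the prior.

*Proof.* First let $\ell$ be a nonzero affine function on one simplex, and let $\|\ell\|$ be its largest absolute value at a vertex. We claim that

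$$\rho_\alpha(|\ell|\le\epsilon\|\ell\|)\le C\epsilon^\alpha\quad\text{for all }\epsilon>0, \tag{2}$$

with $C$ independent of $\ell$. We may assume $\epsilon\le1/2$ and $\ell(e_1)=\|\ell\|=1$.

Write $\theta_U=\xi e_1+(1-\xi)\theta'$, where $\xi\sim\mathrm{Beta}(\alpha,(d_U-1)\alpha)$ is independent of $\theta'$. With $c=\ell(\theta')\in[-1,1]$, we have $\ell=c+\xi(1-c)$. The event $|\ell|\le\epsilon$ forces $c\le1/2$, and then confines $\xi$ to an interval of length at most $4\epsilon$. The density of $\xi$ is at most a constant times $x^{\alpha-1}+(1-x)^{\alpha-1}$. This gives Eq. (2).

We now induct on $m$. The lemma is clear for constant $h$. Otherwise there are a variable $U$ and vertices $e,e'$ of its simplex such that $h'=h|_{\theta_U=e}-h|_{\theta_U=e'}$ is not identically zero. Terms not involving $\theta_U$ cancel, so $h'$ has order at most $m-1$. Given the other blocks, $h$ is affine in $\theta_U$ with norm at least $|h'|/2$. By Eq. (2),

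$$\rho_\alpha(|h|\le\epsilon)\le C\,\mathbb E\min\{1,(\epsilon/|h'|)^\alpha\}\le C\Big(\epsilon^\alpha+\int_{\epsilon^\alpha}^1\rho_\alpha\big(|h'|\le\epsilon s^{-1/\alpha}\big)\,ds\Big).$$

If $m=1$, then $h'$ is a nonzero constant and the middle expression is $O(\epsilon^\alpha)$. If $m>1$, the induction hypothesis bounds the integrand by $C'\epsilon^\alpha s^{-1}\log^{m-2}(e/\epsilon)$. Integrating completes the proof. ∎

For fixed $f$ and a policy $\pi$ in $\mathcal S$, the reward is a function of $\mathbf U(\mathcal S)$. So every difference $\mu_M(\pi)-\mu_M(\pi')$ has order at most $k$. A difference that vanishes identically never produces a positive gap. A union bound over the finitely many remaining triples $(f,\pi,\pi')$ gives

$$F(\epsilon):=\rho_\alpha(\gamma\le\epsilon)\lesssim\epsilon^\alpha\log^{k-1}(e/\epsilon),\qquad 0<\epsilon\le1 . \tag{3}$$

Consequently,

$$\mathbb E\min\{1/\gamma,\sqrt T\}\le1+\int_1^{\sqrt T}F(1/s)\,ds\lesssim T^{(1-\alpha)/2}\log^kT . \tag{4}$$

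**Lemma 2.** Let $T\ge2$, $L=\log(2|\Pi|T^2)$ and $B=9|\Pi|L$. Let $N$ be the expected number of suboptimal plays of CAUSAL-TS\* under the ordered rule. For every $\epsilon\in(0,1]$,

$$R_{\rm ord}\le\epsilon TF(\epsilon)+2B/\epsilon+2,\qquad N\le TF(\epsilon)+2B/\epsilon^2+2, \tag{5}$$

$$R_{\rm unif}\le4|\Pi|\,\mathbb E\min\{B/\gamma,\sqrt{BT}\}+2 . \tag{6}$$

*Proof.* Let $n_t(\pi)$ count the plays of $\pi$ before episode $t$. Let $\hat\mu_t(\pi)$ be their mean reward, or $1/2$ if there are none. Define

$$w_t(\pi)=\sqrt{\frac{2L}{\max\{n_t(\pi),1\}}},\qquad\mathcal M_t=\big\{M':|\mu_{M'}(\pi)-\hat\mu_t(\pi)|\le w_t(\pi)/2\ \text{ for all }\pi\big\}.$$

Hoeffding's inequality and a union bound over policies and counts give $P(M\notin\mathcal M_t)\le1/T$.

**Counting.** Let $I_\epsilon=\{t\le T:2w_t(\pi_t)\ge\epsilon\}$. Each policy contributes at most $1+8L/\epsilon^2$ episodes to $I_\epsilon$. Any $j$ plays of one policy have total width at most $\sqrt{8Lj}$. By Cauchy–Schwarz, on every history and for all $\epsilon\in(0,1]$,

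$$|I_\epsilon|\le B/\epsilon^2,\qquad\sum_{t\in I_\epsilon}w_t(\pi_t)\le\sqrt{B|I_\epsilon|}\le\min\{B/\epsilon,\sqrt{BT}\}. \tag{7}$$

**Pairing.** Fix $t$. Obtain $\sigma$ by applying the tie-breaking rule to the true model $M$, with fresh randomness. Given the history, $(M,\sigma)$ and $(M_t,\pi_t)$ are independent and identically distributed. Put

$$a=\mu_M(\sigma)-\mu_M(\pi_t),\quad b=\mu_{M_t}(\pi_t)-\mu_{M_t}(\sigma),\quad w=w_t(\pi_t),\quad w'=w_t(\sigma).$$

Then $a,b\ge0$, the regret of the episode is $a$, and swapping the two pairs exchanges $(a,w)$ with $(b,w')$.

The event $\mathcal E=\{M,M_t\in\mathcal M_t\}$ fails with probability at most $2/T$. This accounts for the additive $2$ in each bound. On $\mathcal E$ we have $a+b\le w+w'$. Hence, for every swap-invariant event $D\subseteq\mathcal E$,

$$\mathbb E[a\mathbb 1_D]=\tfrac12\mathbb E[(a+b)\mathbb 1_D]\le\mathbb E[(a+b)\mathbb 1_D\mathbb 1\{w\ge w'\}]\le\mathbb E[2w\mathbb 1_D\mathbb 1\{2w\ge a+b\}]. \tag{8}$$

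In the same way, $P(D)\le2P(D\cap\{2w\ge a+b\})$.

**Ordered rule.** Take $D=\mathcal E\cap\{a+b\ge\epsilon\}$ and sum over $t$. By Eq. (7), these events contribute at most $2B/\epsilon$ to the regret and $2B/\epsilon^2$ to $N$. On $\mathcal E\setminus D$, a suboptimal play implies $\gamma(M)\le a<\epsilon$. This proves Eq. (5).

**Uniform rule.** Let $\phi(x)=2x\,\mathbb 1\{2x\ge\gamma(M)\}$. For $D=\mathcal E\cap\{a>0,b>0\}$, Eq. (8) gives $\mathbb E[a\mathbb 1_D]\le\mathbb E\phi(w)$.

On $\mathcal E\cap\{a>0,b=0\}$, both $\sigma$ and $\pi_t$ are optimal for $M_t$. Let $w^*$ be the largest width of a policy optimal for $M_t$. Then $\gamma(M)\le a\le2w^*$, so $a\le\phi(w^*)$. Given the history, $M$ and $M_t$, the uniform rule yields $w=w^*$ with probability at least $1/|\Pi|$. Thus $\mathbb E\phi(w^*)\le|\Pi|\,\mathbb E\phi(w)$.

Altogether, $\mathbb E[a\mathbb 1_{\mathcal E}]\le2|\Pi|\,\mathbb E\phi(w)$. Summing over $t$ and applying Eq. (7) with $\epsilon=\gamma(M)$ proves Eq. (6). ∎

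### A.2 Polynomial Rates

We embed a two-armed bandit in an arbitrary nontrivial instance. Choose a scope, an action $X$ of that scope, and a directed path in $\mathcal G$ from $X$ to $Y$ containing no other action of that scope. Call it the *control path*.

Let each interior variable of the path output $1$ if its predecessor equals $1$, and $0$ otherwise. Let every other structural function except $f_Y$ be the constant $0$. Each policy then fixes all endogenous variables other than $Y$. Its *type* is $1$ if the predecessor of $Y$ on the path equals $1$, and $0$ otherwise. Setting $X=0$ and $X=1$ shows that both types occur.

Fix a reference policy $\pi_0$. Let $M_{p,q}$ be the environment in which the reward is $\mathrm{Bernoulli}(p)$ for policies of the same type as $\pi_0$, and $\mathrm{Bernoulli}(q)$ for the others. Put $J=[1/4,3/4]$. For $p,q\in J$ we have $\mathrm{kl}(p,q)\le6(p-q)^2$.

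**Lemma 3.** Let $\Phi(M)\ge0$ depend only on the laws of the observations under the policies in $\Pi$. With a constant independent of $\Phi$,

$$\mathbb E_{\rho_\alpha}\Phi(M)\gtrsim\int_J\Phi(M_{p,p})\,dp+\iint_{J^2}|p-q|^{\alpha-1}\Phi(M_{p,q})\,dp\,dq .$$

*Proof.* Write $\theta_i=\theta_{U_0}(i)$. The pair $(\theta_1,\theta_2)$ has density proportional to $\theta_1^{\alpha-1}\theta_2^{\alpha-1}(1-\theta_1-\theta_2)^{(d_{U_0}-2)\alpha-1}$.

Taking $Y=\mathbb 1\{U_0=1\}$ for both types gives $p=q=\theta_1$, and hence the first term. Replacing this function by $\mathbb 1\{U_0\le2\}$ for one type gives $(p,q)=(\theta_1,\theta_1+\theta_2)$ or its mirror image. These two choices give the second term. Each of the three choices of $f$ has positive prior probability. ∎

**Proof of Theorem 1.** The upper bound follows from Eqs. (4) and (6), since $\sqrt{BT}\le B\sqrt T$ and $B\lesssim\log T$.

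For the lower bound, fix an algorithm and $p,q\in J$ with $|p-q|\le T^{-1/2}$. Its histories in $M_{p,q}$ and $M_{q,p}$ have divergence at most $6$. Apply Eq. (1) to the event that at least $T/2$ plays have the type of $\pi_0$. The expected regrets in the two environments sum to at least $e^{-6}T|p-q|/4$. By Lem. 3,

$$R^*(T,\rho_\alpha)\gtrsim T\int_0^{T^{-1/2}}x^{\alpha}\,dx\gtrsim T^{(1-\alpha)/2}.\qquad∎$$

**Proof of Theorem 2.** Take $\epsilon=T^{-1/(2+\alpha)}$ in Eqs. (3) and (5). This gives the upper bound, and also

$$N\lesssim T^{2/(2+\alpha)}\log^kT .$$

For the lower bound, let $\pi_0$ be the first policy in the order. Let $\mathcal T$ be the set of models in which all policies tie. Swapping the pairs as in Lem. 2 gives

$$\sum_tP(M\in\mathcal T,\ \pi_t\ne\pi_0)=\sum_tP(M_t\in\mathcal T,\ \sigma\ne\pi_0)\le N. \tag{9}$$

The inequality holds because $M_t\in\mathcal T$ implies $\pi_t=\pi_0$, while $\sigma\ne\pi_0$ means that $\pi_0$ is suboptimal for $M$.

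Let $n(p)$ be the expected number of plays other than $\pi_0$ in $M_{p,p}$. Eq. (9) and Lem. 3 give $\int_Jn(p)\,dp\lesssim N$. By Markov's inequality, there is a subset of $[1/4,1/2]$ of measure at least $1/8$ on which

$$n(p)\le\bar n:=CT^{2/(2+\alpha)}\log^kT$$

for a suitable constant $C$. Put $\eta=(48\bar n)^{-1/2}$. For large $T$ we have $\eta\le1/4$ and $2\bar n/T\le1/4$.

Fix $p$ in this subset and $q\in[p+\eta/2,p+\eta]$. In $M_{p,p}$, the algorithm plays $\pi_0$ at least $T/2$ times with probability at least $3/4$. Observations under $\pi_0$ have the same law in $M_{p,p}$ and $M_{p,q}$. The two histories therefore have divergence at most $6\eta^2\bar n=1/8$.

By Eq. (1), the same event has probability at least $1/2$ in $M_{p,q}$. The expected regret there is at least $T\eta/8$. Lem. 3 now yields

$$R_{\rm ord}\gtrsim T\eta^{1+\alpha}\gtrsim T^{1/(2+\alpha)}\log^{-k}T.\qquad∎$$

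### A.3 Logarithmic Rates

**Proof of Theorem 3.** Fix a trap on $\mathbf W$ and an algorithm. Write

$$m=|\mathbf W|,\quad p_U=\theta_U(1),\quad q=\theta_{U_0}(2),\quad s=\theta_{U_0}(3),\quad g=\prod_{U\in\mathbf W}p_U .$$

Restrict the parameters to the box

$$p_U\in[T^{-1/(6m)},1/8]\ \ (U\in\mathbf W),\qquad q\in[1/8,1/4],\qquad s\in[0,1/2].$$

On this box $g\ge T^{-1/6}$ and $p_{U_0}+q+s\le7/8$. Under the flat prior, the joint density of $(p,q,s)$ there is bounded below by a positive constant independent of $T$.

Complete the trap to two SCMs, each of whose structural functions have positive prior probability:

$$\begin{aligned}
M:&\quad Y=\mathbb 1\{U_0\le2,\ \text{label}\ne\text{alarm}\},\\
M'_s:&\quad Y=\mathbb 1\{U_0\le2,\ \text{label}\ne\text{alarm}\}+\mathbb 1\{U_0=3,\ \text{label}=\text{test}\}.
\end{aligned}$$

The laws of the observations in $M$ do not depend on $s$. We use $M'_s$ only for $s\in[2^mg,2^{m+1}g]$, an interval contained in $[0,1/2]$. Call a policy *testing* if it gives test at some $r$. Put $v=p_{U_0}+q$.

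**Values.** By (T1), the optimal value in $M$ is $v$. Every bit vector $r$ occurs jointly with $U_0\le2$ with probability at least $g$, because $1-p_U\ge p_U$ and $q\ge p_{U_0}$. By (T3), each testing play therefore costs at least $g$ in $M$.

In $M'_s$, non-testing policies have value at most $v$. By (T2), the policy $\pi^\circ$ has value at least $v-g+2^{1-m}s\ge v+g$. So each non-testing play costs at least $g$ in $M'_s$.

**Divergences.** Under any policy, the observation is the same function of $(r,Y)$ in both models, and $r$ has the same law. The conditional law of $Y$ differs only when the label is test and $r_{U_0}=0$. In that case the divergence is

$$\mathrm{kl}\Big(\frac q{1-p_{U_0}},\frac{q+s}{1-p_{U_0}}\Big)\le\frac{s^2}{(q+s)(1-p_{U_0}-q-s)}\le64s^2\le Cg^2,\qquad C=4^{m+4}.$$

Let $n$ be the expected number of testing plays in $M$. The histories in $M$ and $M'_s$ then have divergence at most $Cg^2n$.

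**Case 1: $n\ge\log T/(4Cg^2)$.** The regret in $M$ is at least $\log T/(4Cg)$, for every $s\in[0,1/2]$.

**Case 2: $n<\log T/(4Cg^2)$.** Then $n\le T^{1/3}\log T$, and the divergence is at most $\frac14\log T$. In $M$, the probability of at least $T/2$ testing plays is at most $2T^{-2/3}\log T$. By Eq. (1), the probability in $M'_s$ of fewer than $T/2$ testing plays is at least

$$\tfrac12T^{-1/4}-2T^{-2/3}\log T\ge\tfrac14T^{-1/4}.$$

So the regret in $M'_s$ is at least $gT^{3/4}/8$. Its integral over $s\in[2^mg,2^{m+1}g]$ is at least $g^2T^{3/4}/8\ge T^{1/4}/(8g)$.

In both cases, the regret integrated over $s$ in one of the two models is $\gtrsim(\log T)/g$. Integrating over $p$ and $q$ gives

$$R^*(T,\rho_1)\gtrsim\log T\,\Big(\int_{T^{-1/(6m)}}^{1/8}\frac{dp}p\Big)^m\gtrsim\log^{m+1}T .$$

To obtain a trap on $U_Y$, use the structural functions of Sec. A.2. For type $0$, let the label be idle. For type $1$, let it be alarm if $r=\mathbf 1$ and test otherwise. Conditions (T1)–(T3) are immediate. The upper bound is Thm. 1. ∎

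**Proof of Theorem 4.** For scopes $\mathcal S,\mathcal S'$, abbreviate $\mathbf A=\mathbf A(\mathcal S)$ and $\mathbf A'=\mathbf A(\mathcal S')$.

**Upper bound.** Suppose $\mathcal S'$ screens $\mathcal S$, and let $\pi$ be a policy in $\mathcal S$. Let $Z\notin\mathbf A'$ be an endogenous parent of a variable in $\mathbf A'$. Then $Z$ is an action of $\mathcal S'$. Moreover, $Z$ is either an action of $\mathcal S$ or a member of $\mathbf A\setminus\mathbf A'$. In both cases, its value under $\pi$ depends only on exogenous variables outside $\mathbf U(\mathcal S')$.

The variables in $\mathbf A'$ keep their structural functions under $\pi$. Conditioning on the exogenous variables outside $\mathbf U(\mathcal S')$ therefore expresses $\mu_M(\pi)$ as an average of values of policies in $\mathcal S'$.

Screening strictly decreases $|\mathbf A|$, so the unscreened scopes always contain an optimal policy. Apply Eqs. (4) and (6) to these scopes, for which $k=\kappa$.

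**Lower bound.** Let $\mathcal S$ be unscreened with $|\mathbf U(\mathcal S)|=\kappa$, and set $\mathbf W=\mathbf U(\mathcal S)$. For $V\in\mathbf A$, let $\mathbf W_V$ be its set of exogenous ancestors in $\mathcal G_{\mathcal S}$.

For $V\in\mathbf A\setminus\{Y\}$, call the value $0$ *off*. Identify $2^{|\mathbf W_V|}$ other values with *records* in $\{0,1\}^{\mathbf W_V}$, and call every remaining value *error*. Variables outside $\mathbf A$ have the constant structural function $0$. Each $V\in\mathbf A$ applies the following rule.

1. If an endogenous parent equals $0$, the result is off.
2. Otherwise, if a parent in $\mathbf A$ is an error, the result is an error.
3. Otherwise, merge the records of the parents in $\mathbf A$ with the bits $(r_U)_{U\in U_V}$. The result is an error if they disagree on some coordinate, and the merged record if they do not.

At $Y$, the result determines the label. It is idle for off, alarm for an error or the record $\mathbf 1$, and test otherwise.

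For (T1), set the first variable of the control path to $0$. This value propagates along the path, so the label is idle. For (T2), set all actions of $\mathcal S$ to $1$. Each $V\in\mathbf A$ then computes the true record $r|_{\mathbf W_V}$.

For (T3), let a policy $\pi$ in $\mathcal S'$ give test at some $r$. Under $\pi$, whether a variable other than $Y$ equals $0$ does not depend on $r$. The label is therefore never idle. A value $0$ in $\mathbf A'\setminus\{Y\}$, or at a parent of a variable in $\mathbf A'$, would propagate within $\mathbf A'$ and make the label idle. So no such value occurs, and in particular $\mathbf A'\subseteq\mathbf A$.

If $\mathbf A'=\mathbf A$, all records are true, and $r=\mathbf 1$ gives alarm.

Otherwise, since $\mathcal S'$ does not screen $\mathcal S$, there are $V\in\mathbf A\setminus\mathbf A'$ and $U\in\mathbf U(\mathcal S')\cap\mathbf W_V$. On a directed path from $V$ to $Y$ within $\mathbf A$, let $Z$ be the last variable outside $\mathbf A'$. Then $U\in\mathbf W_Z$, and $Z$ has a child in $\mathbf A'$. Hence $Z$ is an action of $\mathcal S'$, which $\pi$ fixes to an error or a record.

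An error propagates to $Y$ and gives alarm. If $Z$ is fixed to a record, choose $r_U$ to differ from the bit that this record assigns to $U$. Both $Z$ and $U$ have children in $\mathbf A'$. If the result at $Y$ were not an error, it would be a record extending every record in $\mathbf A'$. It would then assign both bits to $U$, which is impossible. So the label is alarm.

We have built a trap on $\mathbf W$, and Thm. 3 applies. ∎

**Proof of Theorem 5.** By acyclicity, no context is a descendant of an action in $\mathcal G_{\mathcal S}$. By nontriviality, some action is an ancestor of $Y$ in $\mathcal G_{\mathcal S}$, so no context is a descendant of $Y$ either.

Restrict $\mathcal G_{\mathcal S}$ to $\{Y\}\cup\mathbf X\cup\mathbf Z$ and their ancestors, including the exogenous ones. Form the moral graph by joining any two parents of a common child and dropping directions. Delete $\mathbf X\cup\mathbf Z$, and let $\mathbf K$ be the connected component of $Y$. By the moralization criterion for d-separation [12], the set $\mathbf W=\mathbf K\cap\mathbf U$ has size $\kappa$.

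Each remaining variable has all its remaining parents in its own component. The remaining parents of a context variable all lie in one component.

**Upper bound.** Fix $f$ and clamp $\mathbf X=x$, $\mathbf Z=z$. The reward becomes a function $y_{x,z}$ of $\mathbf W$. The event that the context naturally equals $z$ says that each context's structural function, evaluated in the clamped model, returns its prescribed value.

This event has the form $D_z\cap D'_z$, where $D_z$ depends only on $\mathbf W$ and $D'_z$ only on $\mathbf U\setminus\mathbf W$. Neither depends on $x$. For $z$ of positive probability, it follows that

$$\mathbb E[Y\mid z,do(x)]-\mathbb E[Y\mid z,do(x')]=\frac{\mathbb E[(y_{x,z}-y_{x',z})\mathbb 1_{D_z}]}{P(D_z)} .$$

The numerator has order at most $\kappa$, and the denominator is at most $1$. Let $\gamma'$ be the smallest positive difference of this form, or $1$ if there is none. By Lem. 1, $\gamma'$ satisfies Eqs. (3) and (4) with $\kappa$ in place of $k$.

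Run a separate copy of UCB1 for each context value. Within $T$ rounds, UCB1 plays an arm with gap $\delta>0$ at most $8\log T/\delta^2+1+\pi^2/3$ times in expectation [11, proof of Thm. 1]. It also plays that arm at most $T$ times. The regret in each model is thus $\lesssim\log T\cdot\min\{1/\gamma',\sqrt T\}$. Eq. (4) gives the upper bound.

**Lower bound.** The *inputs* of a variable are the values of its parents in $\mathbf K$, where an exogenous parent $U$ supplies $r_U$. Every endogenous variable in $\mathbf K$ has an input, since it has an exogenous parent. Use the following functions.

- An endogenous $V\in\mathbf K$ returns the bit $b$ if all its inputs equal $b$ and all its action parents equal $1$. Otherwise it returns a third value $\bot$.
- A context variable returns $1$ if its inputs, if any, all equal the same bit. Otherwise it returns $0$.
- All other structural functions are constant.

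At $Y$, read the results $0,1,\bot$ as the labels test, alarm and idle, respectively.

For (T1), set all actions to $0$. The control path lies in $\mathbf K$ after its first vertex, so $\bot$ propagates along it to $Y$.

For (T3), fix a policy and complement every bit of $r$. By induction along a topological order of $\mathcal G_{\mathcal S}$, this complements every bit in $\mathbf K$ and preserves $\bot$, the contexts and the actions. It therefore exchanges test and alarm.

For (T2), let $\pi^\circ$ set all actions to $1$ when every context equals $1$, and to $0$ otherwise. At $r=\mathbf 0$ it gives test. Suppose it gives alarm at $r$. Then every context equals $1$, since otherwise the label would be idle.

Each variable in $\mathbf K$ has a directed path within $\mathbf K$, possibly of length zero, to $Y$ or to a parent of a context. Hence none equals $\bot$. Two members of $\mathbf K$ that are adjacent in the moral graph either are parent and child or share a child in $\mathbf K\cup\mathbf Z$. In both cases they carry the same bit. Since $\mathbf K$ is connected and the result at $Y$ is $1$, we conclude that $r=\mathbf 1$.

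This is a trap on $\mathbf W$, and Thm. 3 completes the proof. ∎

## B Related Work on Bayesian Regret

Lai [4] established the $\log^2T$ rate for bandits with regular priors, building on the change of measure of Lai and Robbins [7]. Atsidakou et al. [5] gave finite-time upper bounds for UCB algorithms. We take from these works the plan of integrating a gap-dependent bound against the prior. Lem. 2 builds on the confidence-set analysis of posterior sampling by Russo and Van Roy [6], and its truncation of widths resembles the clipping in [19].

The priors of Def. 1 come from [1, 3]. Information-directed sampling for causal bandits is studied in [17]. Screening is a version, for arbitrary collections of intervention sets, of the dominance relations of Lee and Bareinboim [2, 9]. Lem. 1 is an elementary sublevel-set estimate of a familiar kind [13], and similar logarithmic factors appear in singular learning theory [14].

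A poorly chosen prior is known to harm the frequentist regret of Thompson sampling [18]. Its allocation between exactly tied arms is examined in [16]. Sellke and Valiant [15] show that it is 2-competitive for mistakes when the arms are independent and a fixed order designates the best arm. Canonical priors make policy values dependent, and we measure lost reward, so that guarantee does not apply here.

Our results go beyond this literature in two respects. First, Thms. 1 and 2 replace the $\tilde O(\sqrt T)$ guarantee of [1] with exact powers of $T$ for the priors $\rho_\alpha$. They show that tie-breaking alone can make a correctly specified Thompson sampler polynomially suboptimal. Second, Thms. 4 and 5 show that Lai's rate does not carry over to causal diagrams under the flat prior. For the scopes and domains they cover, each exogenous variable counted by $\kappa$ adds exactly one factor of $\log T$.
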